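# The Price of a Second Posterior Sample in Incentivized Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtered posterior sampling (Kalvit, Slivkins and Gur, 2024) makes recommendations informative by showing each agent a summary of one model drawn from the posterior. We show that a second draw can force polynomial regret, whatever else the principal says. Suppose each agent sees the best arm and $k$ coordinates of each of $m$ independent draws. For a class of two-armed problems with arbitrarily correlated priors, the optimal regret exponent of horizon-free incentive-compatible policies is exactly
$$1-\frac{1}{m+k(m-1)/2}.$$
One draw gives exponent $0$ however much of it is shown. Two draws give $(k+2)/(k+4)$, which tends to $1$. We also find the worst-case exponent for a known horizon, and it can be strictly smaller.

## 1. Introduction

A platform that learns from its users needs some of them to try options that currently look bad. If it cannot pay them, it must rely on knowing more than they do. Any supporting information attached to a recommendation gives away part of this advantage. How much can be attached before learning slows down?

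Kalvit, Slivkins and Gur (2024), henceforth KSG, give a general positive answer for one format. Their algorithm draws a model from the posterior and shows its image under a *semantic map*, such as the best arm, a ranking, or the model itself. After a warm-up whose size need not depend on the horizon, the algorithm is Bayesian incentive-compatible (BIC) and chooses the same arms as Thompson Sampling.

A single draw does not display the platform's uncertainty. Three natural extensions do:

- **Second opinions.** The user sees the arm preferred by each of several draws.
- **Error bars.** The user sees several sampled values of each attribute, and hence their spread.
- **Repeated queries.** The user reloads the page and receives a fresh draw each time.

We determine what these extensions cost.

**Main contributions.** We study an unknown arm competing with an outside option. Each agent must be shown $m$ independent posterior draws, filtered to the best arm and $k$ coordinates. The principal may add any further message. Put $\kappa=k(m-1)/2$.

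For every prior with a gap and a density bounded above and below, no horizon-free BIC policy has regret exponent below $1-1/(m+\kappa)$. We construct a policy that attains this exponent.

| Optimal exponent | $k=0$ | $k=1$ | $k=2$ | general $k$ |
|---|---|---|---|---|
| $m=1$ | $0$ | $0$ | $0$ | $0$ |
| $m=2$ | $1/2$ | $3/5$ | $2/3$ | $(k+2)/(k+4)$ |
| $m=3$ | $2/3$ | $3/4$ | $4/5$ | $(k+2)/(k+3)$ |

Without incentives these instances have logarithmic regret. So the use of a single draw in KSG cannot be relaxed, even by changing the algorithm. Once there are two draws, the choice of semantic map changes the regret exponent.

**Additional results.** If the horizon is known, the worst-case exponent over priors is $1-1/(m+\min\{\kappa,1\})$. This lower bound survives any warm-up of length $o(\log T)$. For unfiltered draws, the horizon-free lower bound needs no gap, so it covers a Bernoulli arm with a uniform prior on an interval.

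**Organization of the paper.** §2 gives the model, §3 the main results and corollaries, and §4 the known-horizon result. All proofs are in the appendices.

### 1.1 Related work

Incentivized exploration originates with Kremer et al. (2014) and Che and Hörner (2018). Our policy pools exploring recommendations with exploiting ones, an idea from those papers and from Mansour et al. (2020). Sellke and Slivkins (2023), Hu et al. (2022), Sellke (2023) and KSG prove that posterior sampling is BIC after a warm-up. Schiffer and Sellke (2025) study how to collect the warm-up data. In these results on posterior sampling, incentives cost an additive term in regret. Here they change its exponent.

Several papers give agents more than a recommendation.

- Showing the full history causes linear regret (Banihashem et al., 2023), even if agents act for several rounds (Banihashem et al., 2026).
- Showing selected sub-histories permits near-optimal regret under a frequentist model of behavior (Immorlica et al., 2020).
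- Bahar et al. (2016) and Chakarov et al. (2026) study information that reaches agents from outside the platform, with deterministic rewards.

Phan et al. (2019) show that sampling from an inexact posterior can under-explore. That concerns particular algorithms, whereas our lower bounds hold for every BIC policy. We know of no earlier regret bounds under mandatory disclosure of several posterior draws.

## 2. Model: Incentivized Exploration with Several Draws

**The learning problem.** Fix $d\ge1$ and a gap $\delta\in[0,1/4)$. For $u\in[-\frac12,\frac12]^d$, let $\theta(u)$ be the average of the coordinates of $u$. The model set $\mathcal U$ is the union of the two convex sets
$$\mathcal U_\pm=\{u\in[-\tfrac12,\tfrac12]^d:\ \pm\theta(u)\ge\delta\}.$$
The true model $u^*$ is drawn from a known prior. Throughout, its density $f$ lies between two positive constants on $\mathcal U$. We write $\theta=\theta(u^*)$, with positive and negative parts $\theta_+$ and $\theta_-$.

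Arm $0$ pays $0$ and reveals nothing. Arm $1$ is a bundle of $d$ items. A *pull* of arm $1$ reveals $d$ independent ratings in $\{-1,1\}$ with mean vector $u^*$, and pays their average. This is an instance of KSG's linear model with homogeneous agents and semi-bandit feedback. For $d=1$ it is a Bernoulli arm against a known arm.

**Semantic maps.** For $0\le k\le d$, let
$$Q_k(u)=(\operatorname{sign}\theta(u),\,u_1,\dots,u_k).$$
Thus $Q_0$ names the best arm and $Q_d$ reveals the whole model.

**Game protocol.** The first $T_0$ rounds are a warm-up, in which the principal chooses arms freely and possibly adaptively. Let $\mathcal F_t$ be everything she knows at the start of round $t$. An *$(m,k)$-policy* does the following in each round $t>T_0$.

> 1. Draw $\mathbf u_t=(u_t^1,\dots,u_t^m)$ independently from the posterior given $\mathcal F_t$.
> 2. Choose a recommendation $A_t\in\{0,1\}$ by any randomized rule based on $\mathcal F_t$ and $\mathbf u_t$.
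> 3. Show agent $t$ both $A_t$ and $Y_t=(Q_k(u^1_t),\dots,Q_k(u_t^m))$.

Agent $t$ knows the policy and $t$, but sees no past data, including the warm-up data. A policy is *horizon-free* if it and its warm-up are specified without reference to the horizon.

**Bayesian incentive-compatibility.** A policy is BIC if, for all $t>T_0$ and all measurable sets $S$,
$$\mathbb E[\theta A_t\mathbf 1\{Y_t\in S\}]\ \ge\ 0\ \ge\ \mathbb E[\theta(1-A_t)\mathbf 1\{Y_t\in S\}].\tag{1}$$

*Remark 2.1.* Suppose the principal sends arbitrary further messages and agents best-respond. The chosen arms then satisfy (1), by the tower property. Our lower bounds therefore cover every message set and every tie-breaking rule.

**Objective.** Bayesian regret, including the warm-up, is
$$R(T)=\sum_{t\le T}\mathbb E[\theta_+(1-A_t)+\theta_-A_t].$$
Positive constants $c,C$ may change from line to line and depend on $d,m,\delta$ and the prior. The notation $\tilde O$ hides powers of $\log T$. Recall that $\kappa=k(m-1)/2$.

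## 3. Several Draws: Main Results and Corollaries

**Theorem 1 (Lower bound).** *Assume $\delta>0$, or $\delta=0$ and $k=d$. If a horizon-free BIC $(m,k)$-policy has $R(T)=O(T^a)$ with $a\ge0$, then*
$$a\ \ge\ 1-\frac1{m+\kappa}.$$

**Theorem 2 (Matching policy).** *Assume $\delta>0$. For every $\gamma\in(0,1)$ with $\gamma\le1/(m+\kappa)$, some horizon-free BIC $(m,k)$-policy has $R(T)=\tilde O(T^{1-\gamma})$.*

For $m\ge2$ one can take $\gamma=1/(m+\kappa)$. For $m=1$ one can take $\gamma$ arbitrarily close to $1$.

**Intuition for the exponent.** Suppose that with probability $\rho$ arm $1$ is good but is not being pulled. An agent explores only if her message could also come from a run in which arm $1$ is good and is being pulled.

Late in the game, such runs mostly have abundant data, so their draws are tightly clustered. The exceptions are runs that restarted recently, and they have total mass about $\rho$. They must supply a constant amount of reward to offset exploration, which takes each of them about $n=1/\rho$ pulls. By then their draws also cluster, at scale $n^{-1/2}$.

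A run that doubts arm $1$ imitates such a cluster with probability about $\rho^m n^{-\kappa}=\rho^{m+\kappa}$. This must happen at least once in $T$ rounds, which gives $\rho\approx T^{-1/(m+\kappa)}$.

**The policy.** The policy in Theorem 2 creates the restarts deliberately. It suspends some promising runs until a random time. It hides these among unpromising runs, so that agents accept arm $0$ in the meantime. When the promising runs resume, their draws provide cover for exploration in other runs.

### 3.1 Second opinions

KSG call a semantic map *menu-consistent* if its value determines a best arm for the model. When $\delta>0$, such a map reveals $Q_0$. Remark 2.1 and Theorem 1 then give the following.

**Corollary 1.** *Let $\delta>0$, and let agents see $m$ draws through any menu-consistent map. Every horizon-free BIC policy has regret exponent at least $1-1/m$. In particular, two draws rule out polylogarithmic regret, and three rule out $\tilde O(\sqrt T)$.*

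### 3.2 Error bars

Taking $m=2$ in both theorems shows that filtering matters.

**Corollary 2.** *Let $\delta>0$ and $m=2$. The optimal horizon-free exponent is $1/2$ if only the two best arms are shown, and $(d+2)/(d+4)$ if the two models are shown. The latter lower bound also holds for the uniform prior on $[-\frac12,\frac12]^d$.*

*Remark 3.1.* KSG also allow agents who tolerate an expected loss $\varepsilon$. If $\varepsilon<\delta$, our lower bounds persist with different constants. See the end of Appendix B.

## 4. Several Draws: Known Horizon

Let $\bar\kappa=\min\{\kappa,1\}$.

**Theorem 3 (Known horizon).** *Assume $\delta>0$ and $m\ge2$.*

*(a) With a warm-up of constant length, some BIC $(m,k)$-policy that knows $T$ has $R(T)=\tilde O(T^{1-1/(m+\bar\kappa)})$.*

*(b) If $T_0=o(\log T)$, every BIC $(m,k)$-policy has $R(T)\ge T^{a_*-o(1)}$, where*
$$a_*=\frac{m+\bar\kappa-1}{m+\bar\kappa+m\lambda},\qquad \lambda=\frac{1200\,d\;\mathbb P[\theta>0]}{\delta^2\;\mathbb P[\theta\le-1/4]}.$$

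Regret is therefore polynomial for every prior in our class. Densities that are constant on each of $\mathcal U_\pm$ can make $\lambda$ arbitrarily small. So the supremum over priors of the optimal exponent is exactly $1-1/(m+\bar\kappa)$.

When $\kappa>1$, knowing the horizon strictly improves the exponent for every prior. The usual doubling trick is unavailable, because the disclosed draws depend on all past data.

*Remark 4.1.* The condition on $T_0$ is sharp. Pull arm $1$ for $C\log T$ warm-up rounds, and then follow the sign of the posterior mean. This is BIC and has regret $O(\log T)$, by Lemma 1(e).

*Remark 4.2 (Scope).* The lower bounds use an outside option of known value, and draws from the posterior given all current data. We do not determine the known-horizon exponent of each individual prior. We also leave open whether Theorem 2 holds for $\delta=0$.

## Appendix A. Notation and standard facts

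Generate in advance a *tape* of rating vectors, i.i.d. given $u^*$, and let the $n$-th pull reveal the $n$-th entry. Let $\hat u_n$ be the average of the first $n$ entries and $q^{(n)}$ the posterior density given them. Let $\mu^{(n)}$, $z^{(n)}$ and $p^{(n)}$ be the posterior means of $\theta$, $\theta_+$ and $\mathbf 1\{\theta>0\}$.

Let $N_t$ be the number of pulls before round $t$. Decisions depend on $u^*$ only through revealed entries, so the posterior in round $t$ is $q_t=q^{(N_t)}$. Define $\mu_t,z_t,p_t$ likewise. Given $\mathcal F_t$, the pair $(\mathbf u_t,A_t)$ is independent of $u^*$. Hence $\theta$ may be replaced by $\mu_t$ in (1), and $\theta_+$ by $z_t$ in the regret.

We write $\mathbb P_u$ for probability given $u^*=u$, and $\|\cdot\|$ for the $\ell_\infty$ norm. Note that $|\theta(u)-\theta(v)|\le\|u-v\|$. *Epoch $j$* consists of the rounds in $(2^j,2^{j+1}]$.

**Lemma 1.** *Let $v,v'\in\mathcal U$.*

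*(a) A draw $u$ from $q^{(n)}$ satisfies $\mathbb P[\|u-u^*\|>r]\le4d\,e^{-nr^2/8}$.*

*(b) $3^{-d}\le q^{(n+1)}(v)/q^{(n)}(v)\le3^d$.*

*(c) $q^{(n)}(v')\ge c\,e^{-2dn\|v-v'\|}q^{(n)}(v)$.*

*(d) $q^{(n)}(v)\ge c\,n^{d/2}\exp(-\frac43n\|\hat u_n-v\|_2^2)$ for $n\ge1$.*

*(e) If $\delta>0$ and $u\in\mathcal U_\pm$, then $\mathbb P_u[\pm\mu^{(\nu)}\ge\delta/2\text{ for all }\nu\ge n]\ge1-Ce^{-cn}$.*

*Proof.* (a) This is the Bayesian Chernoff argument of Sellke and Slivkins (2023). The pairs $(\hat u_n,u)$ and $(\hat u_n,u^*)$ have the same law. Apply Hoeffding's inequality at radius $r/2$ to each.

(b) Under every model, every rating vector has probability in $[4^{-d},(3/4)^d]$.

(c) Each partial derivative of the log-likelihood is at most $2n$ in absolute value on the cube, and $f$ is bounded above and below.

(d) The likelihood is proportional to $e^{-nD(v)}$, where $D(v)$ is the KL divergence from the rating distribution with mean $\hat u_n$ to the one with mean $v$. Pinsker's inequality and the $\chi^2$ bound, applied to each coordinate, give
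$$\tfrac12\|\hat u_n-v\|_2^2\le D(v)\le\tfrac43\|\hat u_n-v\|_2^2.\tag{2}$$
In particular $\int fe^{-nD}\le Cn^{-d/2}$, and (d) follows.

(e) By Hoeffding's inequality, with probability $1-Ce^{-cn}$ we have $\|\hat u_\nu-u\|_2\le\delta/4$ for all $\nu\ge n$. By convexity, the part of $\mathcal U_\pm$ within Euclidean distance $\delta/4$ of $u$ has volume at least $c$. On that part, (2) gives $D\le\delta^2/3$. All of $\mathcal U_\mp$ is at distance at least $7\delta/4$ from $\hat u_\nu$, so there $D\ge49\delta^2/32$. Thus $\mathcal U_\mp$ has posterior mass at most $Ce^{-\nu\delta^2}$. This proves (e) for large $n$, and increasing $C$ covers the rest. ∎

## Appendix B. Proof of Theorem 1

Fix $h\in(0,1)$. Call $r>0$ *admissible* if $r<\delta$, or if $\delta=0$, $k=d$ and $r\le h/8$. Define
$$S(r)=\{\mathbf u\in\mathcal U^m:\ \theta(u^i)\ge-r\ \text{ and }\ |u^i_l-u^1_l|\le2r\ \text{ for all }i\le m,\ l\le k\}.$$
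For admissible $r$, the message $Y_t$ determines whether $\mathbf u_t\in S(r)$.

For each $t>T_0$ we will choose a set $S_t$, either empty or equal to $S(r_t)$ for an admissible $r_t$. Put
$$\Gamma=\sum_{T_0<t\le T}\mathbb E[\theta_+A_t\mathbf 1\{\mathbf u_t\notin S_t\}],\qquad W=1+\sum_{T_0<t\le T:\ S_t\ne\emptyset}r_t^{2\kappa}.$$
Let $B=\{\theta\le-1/4\}$ and $\beta=\mathbb P[B]>0$. Lemma 3 below shows that, for large $T$,
$$R(T)\ \ge\ c_h\,T^{1-1024dh}\;W^{-1/m}\;3^{-d(T_0+16\Gamma/\beta)}-1.\tag{3}$$

### B.1 Main proof

We may assume $a<1$. Fix $g\in(0,1-a)$ and set
$$n_j=\lceil2^{gj}\rceil,\qquad r_{(j)}=6\sqrt{\log(2^{j+1})/n_j}.$$
Choose $j_0$ so that for all $j\ge j_0$ we have $2^j\ge T_0$, $n_j\le2^{j-1}$, and $r_{(j)}$ admissible. Take $S_t=\emptyset$ for $t\le2^{j_0}$, and $S_t=S(r_{(j)})$ throughout epoch $j\ge j_0$.

By Lemma 4 below, uniformly in $T$,
$$\Gamma\le2^{j_0}+\sum_{j\ge j_0}O\big(2^{j(g+a-1)}+4^{-j}\big)=O(1).$$
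Also $W\le T^{\max\{0,1-g\kappa\}+o(1)}$. So (3) gives
$$a\ge1-1024dh-\tfrac1m\max\{0,1-g\kappa\}.$$
Letting $h\to0$ and $g\to1-a$ yields $m(1-a)\le\max\{0,1-(1-a)\kappa\}$. The left side is positive, so $(1-a)(m+\kappa)\le1$. ∎

### B.2 Auxiliary results used in the main proof

**Lemma 2 (Clustered draws).** *Let $r$ be admissible and $t>T_0$.*

*(a) $\mathbb P[\theta>0,\ N_t\ge n,\ \mathbf u_t\notin S(r)]\le4dmt\,e^{-nr^2/8}$.*

*(b) $\mathbb P[\mathbf u_t\in S(r)\mid\mathcal F_t]\le C_h\,e^{2dmhN_t}\,r^{2\kappa}z_t^m$.*

*Proof.* (a) If $\theta>0$ and all draws are within $r$ of $u^*$, then $\mathbf u_t\in S(r)$. Apply Lemma 1(a), with a union bound over the $m$ draws and the at most $t$ values of $N_t$.

(b) Let $v\in\mathcal U$ have $\theta(v)\ge-r$. Let $Z=\{u\in\mathcal U:\theta(u)\ge1/4\}$ and $V=(1-h)v+hZ$. If $\delta>0$, then $v\in\mathcal U_+$, so $V\subset\mathcal U_+$. If $\delta=0$, then $V\subset\mathcal U$ and $\theta(\cdot)\ge h/8$ on $V$.

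In both cases $V$ has volume $h^d\operatorname{vol}(Z)$ and lies within distance $h$ of $v$. Lemma 1(c) therefore gives $z_t\ge c_he^{-2dhN_t}q_t(v)$. Apply this bound to each of the $m$ draws, and use $\operatorname{vol}S(r)\le(4r)^{2\kappa}$. ∎

**Lemma 3 (Slow exploration).** *Every BIC $(m,k)$-policy satisfies (3) for all large $T$. Neither $c_h$ nor the threshold on $T$ depends on the policy, $T_0$, or the sets $S_t$.*

*Proof.* Let $L=\lceil512\log T\rceil$ and $\rho=c'_hT^{-1024dh}W^{-1/m}$. Choose $c'_h<\mathbb E\theta_+$ small. We bound three events.

*First event:* some round $t\in(T_0,T]$ has $\mathbf u_t\in S_t$, $z_t\le\rho$ and $N_t<L$. By Lemma 2(b), its probability is at most $C_hT^{1024dmh}W\rho^m$. This is at most $\beta/4$ for small $c'_h$.

*Second event:* $B$ holds, and more than $x:=16\Gamma/\beta$ rounds in $(T_0,T]$ have $A_t=1$ and $\mathbf u_t\notin S_t$. The first inequality in (1) gives
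$$\tfrac14\,\mathbb P[B,\ A_t=1,\ \mathbf u_t\notin S_t]\le\mathbb E[\theta_+A_t\mathbf 1\{\mathbf u_t\notin S_t\}].\tag{4}$$
Sum over $t$ and apply Markov's inequality. The event has probability at most $\beta/4$.

*Third event:* $B$ holds and $z^{(L)}\ge T^{-2}$. On $B$, a draw with positive $\theta(\cdot)$ is farther than $1/4$ from $u^*$. So Lemma 1(a) gives $\mathbb E[\mathbf 1_Bz^{(L)}]\le4dT^{-4}$. The event has probability at most $4dT^{-2}\le\beta/4$.

With probability at least $\beta/4$, then, $B$ holds and none of the three events occurs. Work on this event, and put $z_*=3^{-d(T_0+x+1)}\rho$. If $z_*<T^{-2}$, then (3) is trivial, so assume $z_*\ge T^{-2}$.

Consider a round $t\le T$ such that $N_s<L$ for all $s<t$. Let $s\le t$ be the last round with $z_s>\rho$. It exists because $z_1=\mathbb E\theta_+>\rho$. Every pull strictly between rounds $s$ and $t$ either belongs to the warm-up or has its draws outside the chosen set. So there are at most $T_0+x+1$ pulls in rounds $s,\dots,t-1$. By Lemma 1(b), $z_t\ge z_*$.

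It follows that $N_t<L$ for all $t\le T$. Otherwise the first round with $N_t=L$ would give $z^{(L)}\ge z_*\ge T^{-2}$, which is the third event. Hence at least $T-L$ rounds have $A_t=0$ and $z_t\ge z_*$. Therefore
$$R(T)\ge\sum_{t\le T}\mathbb E[z_t(1-A_t)]\ge\tfrac\beta4(T-L)z_*.\qquad∎$$

**Lemma 4 (Low regret limits the available cover).** *Let $\ell=2^j\ge T_0$, and let $1\le n\le\ell/2$ be an integer. Suppose $r=6\sqrt{\log(2\ell)/n}$ is admissible and $S_t=S(r)$ throughout epoch $j$. Then this epoch contributes at most $2nR(\ell)/\ell+C\ell^{-2}$ to $\Gamma$.*

*Proof.* Rounds with $N_t\ge n$ contribute at most $C\ell^{-2}$, by Lemma 2(a). There are at most $n$ pulls with $N_t<n$, and none in this epoch unless $N_{\ell+1}<n$. These pulls contribute at most $n\,\mathbb E[\theta_+\mathbf 1\{N_{\ell+1}<n\}]$.

If $N_{\ell+1}<n$, arm $0$ was chosen in at least $\ell/2$ of the first $\ell$ rounds. So the last expectation is at most $2R(\ell)/\ell$. ∎

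Incentives entered only through (4). If agents tolerate a loss $\varepsilon<\delta$, the first inequality in (1) holds with $\theta+\varepsilon$ in place of $\theta$. Since $(\theta+\varepsilon)_+\le2\theta_+$, we recover (4) with $\frac12(\frac14-\delta)$ in place of $\frac14$. This proves Remark 3.1.

## Appendix C. Proof of Theorem 2

### C.1 The policy

**Warm-up and suspension.** Choose $n_0$ so that the probability in Lemma 1(e) is at least $3/4$ for $n=n_0$. The warm-up consists of $T_0=n_0$ pulls.

By Lemma 1(b), $q^{(n_0)}$ lies between two positive constants on $\mathcal U$. By Lemma 1(e), $\mathbb E\mu_-^{(n_0)}>0$. So we can fix $\omega\in(0,1]$ such that
$$\mathbb E\Big[\big(\omega\mu^{(n_0)}_+-\mu^{(n_0)}_-\big)\prod_{i\le m}q^{(n_0)}(u^i)\Big]\le0\quad\text{for all }\mathbf u\in\mathcal U^m.\tag{5}$$
After the warm-up, mark the run as *held*. Do so with probability $1$ if $\mu^{(n_0)}\le0$, and with probability $\omega$ otherwise.

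**Schedules.** A *schedule* consists of an integer $j_1$, positive probabilities $(\pi_j)_{j\ge j_1}$ summing to $1$, and sets $I_j\subset\{j_1,\dots,j-1\}$ for $j>j_1$. Put
$$w_j=\sum_{i\in I_j}\pi_i,\qquad n_j=\big\lceil(w_j/\pi_j)\,j^{2d+2}\big\rceil.$$
The schedule is *valid* if $j_1$ exceeds a sufficiently large constant, and $w_j\ge\pi_j$ and $n_j\le2^{j-2}$ for all $j>j_1$.

Independently of everything else, draw $J$ from $\pi$, and draw a release time $\tau$ uniformly from epoch $J$.

**Parameters of epoch $j>j_1$.** We omit the index $j$ and write
$$\ell=2^j,\qquad L=\lceil C_1j\rceil,\qquad h=1/L,\qquad b=\frac{c_1\pi\,n^{1+\kappa}h^d}{w\,\ell}.$$
Here $C_1$ is large and $c_1$ is small, and neither depends on the schedule. For a valid schedule, $n\ge\max\{n_0,L^2\}$.

Let $\mathcal U_+^\zeta$ be the set of centers of $\ell_\infty$ balls of radius $\zeta$ contained in $\mathcal U_+$. By convexity, for small $\zeta$ every point of $\mathcal U_+$ is within $C\zeta$ of $\mathcal U_+^\zeta$.

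Let $P$ be the projection onto the first $k$ coordinates, and define
$$D=\{(y^1,\dots,y^m):\ y^1\in P(\mathcal U_+^{2h}),\ \ \|y^i-y^1\|\le n^{-1/2}\text{ for all }i\}.$$
For a posterior $q$, let $\bar q(y)$ be the integral of $q$ over $\{u\in\mathcal U_+:Pu=y\}$. A zero-dimensional space is a single point of measure $1$. Messages with all signs positive then have density $\prod_i\bar q_t(y^i)$ given $\mathcal F_t$.

**Recommendations.** In each round $t>T_0$, apply the first rule that fits.

> 1. If the run is held and $t<\tau$, recommend $0$.
> 2. If $\mu_t>0$, recommend $1$.
> 3. Suppose $t$ is in the second half of an epoch $j>j_1$, $J\in I_j$, all disclosed signs are positive, and the disclosed coordinates $(y^i)$ lie in $D$. Recommend $1$ with probability $\min\{1,\ b/\prod_i\bar q_t(y^i)\}$, and $0$ otherwise.
> 4. Recommend $0$.

### C.2 Main proof

Take $\pi_j=(1-2^{-\gamma})2^{-\gamma(j-j_1)}$ and $I_j=\{j_1,\dots,j-1\}$. Then $1\le w_j/\pi_j\le2^{\gamma j}/(1-2^{-\gamma})$. Since $\gamma<1$, the schedule is valid for a large constant $j_1$. The policy is horizon-free, and it is BIC by Lemma 5 below.

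By Lemma 6(a), the event $\theta<0$ contributes $\tilde O(1)$ to regret. For $t$ in epoch $j+1$ with $j>j_1$, Lemma 6(b) gives
$$\mathbb P[\theta>0,\ A_t=0]\le\mathbb P[J\ge j]+O\big(j^C\,2^{j(\gamma\kappa-1)/m}\big)=O\big(j^C2^{-\gamma j}\big).$$
The last step uses $\gamma(m+\kappa)\le1$. Summing over $t\le T$ gives $R(T)=\tilde O(T^{1-\gamma})$. ∎

### C.3 Auxiliary results used in the main proof

**Lemma 5 (Incentives).** *If $c_1$ is small enough, the policy is BIC for every valid schedule.*

*Proof.* We verify (1) with $\mu_t$ in place of $\theta$.

*Recommending $0$.* Under rules 3 and 4 we have $\mu_t\le0$. Under rule 1 the posterior is still $q^{(n_0)}$. The contribution of rule 1 therefore has density, with respect to $\mathbf u$, equal to $\mathbb P[\tau>t]$ times the left side of (5). All contributions are nonpositive.

*Recommending $1$.* Only rule 3 contributes negatively. Its contribution is supported on messages with positive signs and coordinates in $D$. Its density there is at most $wb/2$ in absolute value. It suffices to show that rule 2 contributes at least this much at every $(y^i)\in D$.

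Fix $t$ in the second half of epoch $j$, and an integer $s\in[n,2n)$. Round $t-s$ lies in epoch $j$, so $\mathbb P[\tau=t-s]=\pi/\ell$. Put $\nu=n_0+s\le3n$, and let $E$ be the tape event that $\mu^{(\nu')}\ge\delta/2$ for all $n_0\le\nu'\le\nu$.

Suppose $E$ holds, the run is held, and $\tau=t-s$. Then rule 2 applies in every round from $t-s$ to $t$, and $N_t=\nu$. These runs contribute density at least
$$\frac{\omega\pi\delta}{2\ell}\,\mathbb E\Big[\mathbf 1_E\prod_{i\le m}\bar q^{(\nu)}(y^i)\Big]
=\frac{\omega\pi\delta}{2\ell}\int_{u\in\mathcal U_+:\,Pu=y^1}f(u)\,\mathbb E_u\Big[\mathbf 1_E\prod_{i\ge2}\bar q^{(\nu)}(y^i)\Big]\,du.\tag{6}$$
The equality is Bayes' rule: $\mathbb E[F\,q^{(\nu)}(u)]=f(u)\,\mathbb E_u[F]$ for any nonnegative function $F$ of the first $\nu$ entries.

Write $y^1=Pv$ with $v\in\mathcal U_+^{2h}$. Restrict the integral to those $u$ within $h$ of $v$. They lie in $\mathcal U_+^h$ and have $(d-k)$-dimensional volume at least $h^d$.

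For each such $u$ we have $\mathbb P_u[E]\ge3/4$. Markov's inequality gives $\|\hat u_\nu-u\|_2^2\le4d/\nu$ with probability at least $3/4$. So both events hold with probability at least $1/2$.

On both events, consider any $u'$ with $Pu'=y^i$ and $\|u'-u\|\le n^{-1/2}$. It lies in $\mathcal U_+$, because $n^{-1/2}\le h$, and it satisfies $\nu\|\hat u_\nu-u'\|_2^2\le14d$. Lemma 1(d) gives $q^{(\nu)}(u')\ge cn^{d/2}$. Integrating over the last $d-k$ coordinates gives $\bar q^{(\nu)}(y^i)\ge cn^{k/2}$.

Thus (6) is at least $c(\pi/\ell)h^dn^\kappa$. The $n$ values of $s$ describe disjoint events, so the total is at least $c\pi n^{1+\kappa}h^d/\ell$. This exceeds $wb/2$ when $c_1$ is small. ∎

**Lemma 6 (Regret).** *If $C_1$ is large enough, the following hold for every valid schedule.*

*(a) $\sum_{t\le T}\mathbb P[\theta<0,\ A_t=1]=O(\log^{2d+3}T)$.*

*(b) For every $j>j_1$,*
$$\mathbb P\big[\theta>0,\ J\in I_j,\ A_t=0\text{ for some }t>2^{j+1}\big]\le C\,w_j\,j^C\big((w_j/\pi_j)^\kappa\,2^{-j}\big)^{1/m}.$$

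*Proof.* (a) The warm-up contributes at most $n_0$. Each value of $N_t$ is used for at most one pull, so rule 2 contributes at most $\sum_\nu\mathbb P[\theta<0,\ \mu^{(\nu)}>0]$. This is $O(1)$ by Lemma 1(e). In a round of epoch $j$, rule 3 pulls with probability at most
$$wb\operatorname{vol}(D)\le C\pi n/\ell\le Cj^{2d+2}/\ell.$$
Sum over rounds and epochs.

(b) Condition on $J\in I_j$. This event has probability $w_j$, is independent of the tape, and implies that $\tau$ precedes epoch $j$. Put $\rho=b^{1/m}h^{-d}$, and consider three events.

1. $\theta>0$, and $p^{(\nu)}<\rho$ for some $\nu$.
2. $\theta>0$, and $\mu^{(\nu)}\le0$ for some $\nu\ge L$.
3. $p_t\ge\rho$ throughout the second half of epoch $j$, and fewer than $L$ pulls have been made in total by its end.

Suppose $\theta>0$ and none of these occurs. Then at least $L$ pulls have been made by the end of epoch $j$, and rule 2 applies in every later round.

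Event 1 has probability at most $\rho$. Indeed, if $\sigma$ is the first such $\nu$, then $\mathbb P[\theta>0,\sigma=\nu]=\mathbb E[p^{(\nu)}\mathbf 1\{\sigma=\nu\}]\le\rho\,\mathbb P[\sigma=\nu]$. Event 2 has probability at most $2^{-j}$ for large $C_1$, by Lemma 1(e).

For event 3, consider a round in the second half with $N_t<L$ and $p_t\ge\rho$. If $\mu_t>0$, arm $1$ is pulled. Otherwise, some point of $\mathcal U_+$ has density at least $\rho$, since $\operatorname{vol}(\mathcal U_+)\le1$. Choose $v\in\mathcal U_+^{3h}$ within $Ch$ of that point. As $N_th<1$, Lemma 1(c) gives $q_t\ge c\rho$ on the ball of radius $3h$ about $v$.

Now take $y^1$ within $h$ of $Pv$, and each other $y^i$ within $n^{-1/2}$ of $y^1$. These tuples lie in $D$ and have volume at least $h^dn^{-\kappa}$. Each satisfies $\bar q_t(y^i)\ge c\rho h^d=cb^{1/m}$ for every $i$. So rule 3 pulls with conditional probability
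$$\int_D\min\Big\{b,\ \prod_i\bar q_t(y^i)\Big\}\,dy\ \ge\ c\,b\,h^dn^{-\kappa}\ \ge\ c\,j^2/\ell.$$

On event 3 this bound applies in each of $\ell/2$ rounds, yet fewer than $L$ pulls occur. The exponential supermartingale bound shows that this has probability at most $\exp(L-cj^2)$. This is at most $2^{-j}$ once $j_1$ is large.

The probability in (b) is therefore at most $w_j(\rho+2^{1-j})$. Substituting the definitions of $b$ and $n$, and using $w_j\ge\pi_j$, gives the claim. ∎

## Appendix D. Proof of Theorem 3

### D.1 Upper bound

If $\kappa\le1$, apply Theorem 2. Otherwise use the policy of Appendix C with
$$j_1=\Big\lceil\frac m{m+1}\log_2T\Big\rceil,\qquad\pi_j=2^{-(j-j_1+1)},\qquad I_j=\{j-1\}.$$
Here $w_j=2\pi_j$, so the schedule is valid for large $T$. The policy is BIC by Lemma 5. The event $\theta<0$ costs $\tilde O(1)$ by Lemma 6(a).

On the event $\theta>0$, the rounds $t\le2^{J+2}$ cost at most
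$$\sum_{i\ge j_1}\pi_i\min\{T,2^{i+2}\}=O(2^{j_1}\log T).$$
By Lemma 6(b), the later rounds cost at most
$$CT\sum_{j>j_1}w_j\,j^C\,2^{-j/m}=\tilde O(T\,2^{-j_1/m}).$$
Both terms are $\tilde O(T^{m/(m+1)})$. ∎

### D.2 Lower bound

Fix $a\in(0,1)$. Suppose that for infinitely many $T$, some BIC policy with $T_0=o(\log T)$ has $R(T)\le T^a$. We show that $a\ge a_*$.

Fix $h\in(0,1)$ and $\eta>0$ with $a+2\eta<1$. Let $t_0$ be a power of two in $[T^{a+2\eta},\,2T^{a+2\eta}]$. We choose the sets $S_t$ of Appendix B in two stages.

*Rounds $t\le t_0$.* Take $S_t=S(\delta/2)$ and $\nu_t=\lceil128\,\delta^{-2}\log t\rceil$. By Lemma 2(a), rounds with $N_t\ge\nu_t$ contribute at most $\sum_t4dm\,t^{-3}=O(1)$ to $\Gamma$. At most $\nu_{t_0}$ pulls have $N_t<\nu_t$, and they contribute at most $\nu_{t_0}\mathbb E\theta_+$.

*Epochs with $t_0\le2^j<T$.* Take $n_j=\lceil2^jT^{-a-\eta}\rceil\ge T^\eta$, with the radius of Lemma 4. For large $T$ this radius is admissible and $n_j\le2^{j-1}$. Since $R(2^j)\le T^a$, each epoch contributes $O(T^{-\eta})$ to $\Gamma$. Together these epochs contribute $o(1)$.

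Combining the stages gives
$$\Gamma\le64\,\delta^{-2}\,\mathbb P[\theta>0]\log t_0+O(1).$$
Since $1024\log3<1200$, it follows that $3^{-16d\Gamma/\beta}\ge c\,t_0^{-\lambda}$. Also $3^{-dT_0}=T^{-o(1)}$.

For $W$, note that $T^{a+\eta}/2^j\le1$ in every epoch of the second stage. Hence
$$W\le Ct_0+T^{o(1)}\sum_{t_0\le2^j<T}2^j\big(T^{a+\eta}/2^j\big)^{\bar\kappa}\le T^{\,1-\bar\kappa(1-a)+2\eta+o(1)}.$$

Substitute these bounds into (3) and let $T\to\infty$. Then let $h,\eta\to0$. This gives
$$a\ \ge\ 1-\frac{1-\bar\kappa(1-a)}m-\lambda a.$$
Equivalently, $a(m+\bar\kappa+m\lambda)\ge m+\bar\kappa-1$, which is $a\ge a_*$. ∎
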